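# A SHORT PROOF OF THE CONVERGENCE RATES IN SINGLE FUNCTIONAL INDEX QUANTILE REGRESSION UNDER RIGHT-CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hamri, Mekki, Rabhi and Kadiri (2022) state point-wise and uniform rates of almost complete convergence for a kernel estimator of the conditional distribution of a right-censored response, given one index of a functional covariate. We give a short proof of these rates for i.i.d. data. A single sign inequality replaces the usual error decomposition, and no result on the Kaplan–Meier estimator or on empirical processes is quoted. We state three conditions that the original proof uses tacitly. They concern the mean of the kernel, smoothness at the edge of the time set, and the right tail. Examples show that none can be omitted. Rates for derivatives and quantiles follow under the corresponding smoothness conditions. Uniformity in the index is obtained under the original entropy conditions and an added moment condition, which cannot be omitted either.

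**Keywords:** almost complete convergence, censored data, conditional quantile, functional data, kernel estimator, single index.

## 1. Introduction

A duration is often observed only up to a censoring time, and the covariate that explains it may be a curve. The single functional index model lets the curve act through one scalar product, which makes kernel smoothing practicable. Conditional quantiles are then estimated by inverting an estimated conditional distribution function, so their accuracy depends on the rate of that estimator.

Kernel regression in this model goes back to Ferraty, Peuch and Vieu (2003). The standard method for proving almost complete rates is set out by Ferraty and Vieu (2006), and its uniform version by Ferraty, Laksaci, Tadj and Vieu (2010). Bouchentouf, Djebbouri, Rabhi and Sabri (2014) treat the single index conditional distribution. Related results for censored responses are due to Chaouch and Khardani (2013), Kadiri, Rabhi and Bouchentouf (2018), and Attaoui, Bentata, Bouzebda and Laksaci (2024).

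Our subject is the main result of Hamri, Mekki, Rabhi and Kadiri (2022), cited below as HMRK: their Theorem 3.1 and its uniform version, Theorem 4.1. Following the standard method, they split the error into four terms. One of these is split into three more to handle the time variable, and into seven for the uniform result. The censoring weights are controlled by a quoted law of the iterated logarithm.

The proof given here has three simplifications.

- A weighted mean exceeds a level exactly when a certain sum of independent variables is positive. One exponential bound for that sum controls the bias, the fluctuation and the denominator together.
- The estimator is monotone in time, so no increments in time need to be estimated.
- A small change in the weights produces a small change in a weighted mean. This replaces the seven-term split.

The only probabilistic tool is Lemma 3.1, which has a two-line proof. It also controls the Kaplan–Meier weights almost completely, whereas a law of the iterated logarithm gives only an almost sure bound.

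The devices are classical, and the contribution is their combination. The sign argument is familiar from M-estimation (Huber, 1964). The monotone grid is that of the Glivenko–Cantelli theorem; see Härdle, Janssen and Serfling (1988) for the conditional setting. The logarithmic expansion of the product-limit estimator follows Földes and Rejtő (1981), and was used with metric covariates by Chen (2019). The telescoping identity for its weights is a form of the representation of Satten and Datta (2001). Exponential bounds for censoring-weighted means can also be derived from the deeper inequality of Bitouzé, Laurent and Massart (1999), as in Goldberg (2019). We do not need that inequality.

Section 2 describes the model and compares our assumptions with those of HMRK. Section 3 contains the point-wise results and Section 4 the uniform ones. Section 5 shows that the conditions we make explicit cannot be dropped.

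## 2. The model and the estimates

### 2.1. The functional framework

Let $(X_k,T_k,C_k)$, $k=1,\dots,n$, be independent copies of $(X,T,C)$. The covariate $X$ takes values in a Hilbert space $\mathcal H$, and the lifetime $T$ has distribution function $F$. The censoring time $C$ is independent of $(X,T)$ and has a continuous distribution function $G=1-\bar G$. One observes $X_k$, $Y_k=\min(T_k,C_k)$ and $\delta_k=1_{\{T_k\le C_k\}}$.

For $\theta\ne0$ fix a regular version
$$\Psi(\theta,t,x)=\mathbb P\big(T\le t\mid\langle\theta,X\rangle=\langle\theta,x\rangle\big).$$
It is estimated for $t$ in a compact set $S$ with $\max S<\min(\tau_F,\tau_G)$, where $\tau_F$ and $\tau_G$ are the right endpoints of $F$ and $G$.

A statement holds *almost completely* (a.co.) if its failure probabilities are summable in $n$. We write $U_n=\mathcal O_{a.co.}(u_n)$ if $|U_n|\le cu_n$ a.co. for some constant $c$. All implied constants are non-random, and $n$ is always taken large enough.

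### 2.2. The estimators

Let $\Gamma$ be a kernel, $\Omega$ a distribution function, and $a_n,b_n\to0$ positive bandwidths. Put
$$\Gamma_k=\Gamma\Big(\frac{\langle x-X_k,\theta\rangle}{a_n}\Big),\qquad Z_k(t)=\frac{\delta_k}{\bar G(Y_k)}\,\Omega\Big(\frac{t-Y_k}{b_n}\Big),\qquad \widetilde\Psi(\theta,t,x)=\frac{\sum_k\Gamma_kZ_k(t)}{\sum_k\Gamma_k}.$$
The feasible estimator $\widehat\Psi$ is obtained by replacing $\bar G$ with the Kaplan and Meier (1958) estimator
$$\bar G_n(s)=\prod_{j:\,Y_j<s,\ \delta_j=0}\Big(1-\frac1{R(Y_j)}\Big),\qquad R(s)=\#\{j:Y_j\ge s\}.$$
Since $G$ is continuous, almost surely no censored observation ties with another observation. This left-continuous version therefore gives the same $\widehat\Psi$ as the usual one.

### 2.3. Assumptions

Write $\phi_n=\phi_{\theta,x}(a_n)=\mathbb P(0<|\langle x-X,\theta\rangle|<a_n)$, so that $\phi_n\to0$.

**(C1)** $n\phi_n/\log n\to\infty$.

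**(C2)** There are $L,\eta,\alpha_1,\alpha_2>0$ such that, for $t\in S$, $|s-t|\le\eta$ and $\|x'-x\|\le\eta$,
$$|\Psi(\theta,s,x')-\Psi(\theta,t,x)|\le L\big(\|x'-x\|^{\alpha_1}+|s-t|^{\alpha_2}\big).$$

**(C3)** $\int|v|^{\alpha_2}\,d\Omega(v)<\infty$.

**(C4)** $\Gamma$ is measurable, vanishes outside $[-1,1]$, and is scaled so that $0\le\Gamma\le1$. Moreover $\mathbb E\Gamma_1\ge c_0\phi_n$ for some $c_0>0$.

**(C5)** Either (a) the measure $d\Omega$ has compact support, or (b) $\bar G(\tau_F)>0$.

**Remark 2.1.** Three points here are absent from the statement of HMRK's Theorem 3.1, but are used in its proof.

1. The proof of their Lemma 3.1 uses their kernel hypothesis (H7) and bounds $1/\mathbb E\Gamma_1$ by a multiple of $1/\phi_n$. This is (C4).
2. The proof of their Lemma 3.2 applies the Hölder condition at $t-vb_n$, which may lie outside $S$. This is why $s$ may leave $S$ in (C2).
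3. The proof of their Lemma 3.1 divides by $\bar G(\tau_F)$, which requires (C5)(b). Their Theorems 3.2 and 4.1 assume (C5)(a). We cover both cases.

Examples 5.1–5.3 show that the theorem fails if any one of these points is omitted. Everything else in (C1)–(C5) is among HMRK's hypotheses. Condition (C4) allows both their one-sided kernel and its symmetric version $\Gamma(|\cdot|)$.

## 3. Asymptotic study

### 3.1. Point-wise almost complete convergence

**Theorem 3.1.** *Under (C1)–(C5),*
$$\sup_{t\in S}\big|\widehat\Psi(\theta,t,x)-\Psi(\theta,t,x)\big|=\mathcal O\big(a_n^{\alpha_1}+b_n^{\alpha_2}\big)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_n}}\right).$$
*The same bound holds for $\widetilde\Psi$.*

**Proof.** We omit $\theta$ and $x$ from the notation where possible. Fix $\tau_0$ with $\max S<\tau_0<\min(\tau_F,\tau_G)$. Let $\tau=\tau_0$ in case (a) of (C5) and $\tau=\tau_F$ in case (b), and put $M=1/\bar G(\tau)\ge1$. For $t\in S$, almost surely $\Omega((t-T)/b_n)=0$ on $\{T>\tau\}$. Hence $0\le Z_k(t)\le M$.

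Fix any $\kappa\ge3$ and set
$$p_n=c_0\phi_n,\qquad m=\mathbb E\Gamma_1\ge p_n,\qquad \varepsilon_n=2\sqrt{\frac{\kappa\log n}{np_n}}\to0 .$$
We use the following standard form of Chernoff's bound.

**Lemma 3.1.** *If $V_1,\dots,V_n$ are i.i.d., $|V_1|\le1$, $\mathbb E|V_1|\le v$ and $0<\varepsilon\le2$, then*
$$\mathbb P\Big(\sum_k(V_k-\mathbb EV_k)\ge nv\varepsilon\Big)\le e^{-nv\varepsilon^2/4}.$$
*For $v\ge p_n$ and $\varepsilon=\varepsilon_n$, the right-hand side is at most $n^{-\kappa}$.*

*Proof.* Let $\lambda=\varepsilon/2$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb Ee^{\lambda V_1}\le\exp(\lambda\mathbb EV_1+\lambda^2v)$. Apply Markov's inequality to $\exp(\lambda\sum_kV_k)$. ∎

*Step 1: the mean.* We have $\mathbb E[\delta_1\mid X_1,T_1]=\bar G(T_1)$ and $\Omega((t-T_1)/b_n)=\int1_{\{T_1\le t-b_nv\}}\,d\Omega(v)$. Thus, for $t\in S$,
$$\mathbb E\big[Z_1(t)\mid\langle\theta,X_1\rangle\big]=\int\Psi(\theta,t-b_nv,X_1)\,d\Omega(v).\tag{3.1}$$
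On the right we may replace $X_1$ by $x'=x+\langle X_1-x,\theta\rangle\theta/\|\theta\|^2$, which has the same index. If $\Gamma_1>0$, then $\|x'-x\|\le a_n/\|\theta\|$. Because $0\le\Psi\le1$, after enlarging $L$ the inequality in (C2) holds for all real $s$. Therefore
$$\Big|\frac{\mathbb E[\Gamma_1Z_1(t)]}{m}-\Psi(t)\Big|\le\beta_n:=L\Big(\frac{a_n}{\|\theta\|}\Big)^{\alpha_1}+Lb_n^{\alpha_2}\int|v|^{\alpha_2}d\Omega(v).\tag{3.2}$$

*Step 2: the sign inequality.* Let $\rho_n=\beta_n+2M\varepsilon_n\to0$. For $t\in S$ and either choice of sign, put
$$V_k=\frac{\Gamma_k}{2M}\Big\{\pm\big(Z_k(t)-\Psi(t)\big)-2\rho_n\Big\}.$$
Then $|V_k|\le\Gamma_k$, and $2M\,\mathbb EV_k\le m(\beta_n-2\rho_n)$ by (3.2). Apply Lemma 3.1 with $v=m$. Outside an event of probability at most $2n^{-\kappa}$, we get $2M\sum_kV_k<-nm\rho_n$ for both signs, that is,
$$\Big|\sum_k\Gamma_k\big(Z_k(t)-\Psi(t)\big)\Big|+nm\rho_n<2\rho_n\sum_k\Gamma_k.\tag{3.3}$$
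This gives both $\sum_k\Gamma_k>nm/2$ and $|\widetilde\Psi(t)-\Psi(t)|<2\rho_n$.

*Step 3: monotonicity.* The compact sets $\{t\in S:(j-1)/n\le\Psi(t)\le j/n\}$, $1\le j\le n$, cover $S$. Apply Step 2 at the minimum and the maximum of each non-empty one. Both $\widetilde\Psi$ and $\Psi$ are non-decreasing. Hence, outside an event of probability at most $4n^{1-\kappa}$,
$$\sup_{t\in S}|\widetilde\Psi(t)-\Psi(t)|\le2\rho_n+\frac1n,\qquad\sum_k\Gamma_k>\frac{np_n}2.\tag{3.4}$$
This proves the theorem for $\widetilde\Psi$.

*Step 4: estimated weights.* Let $H(s)=\mathbb P(Y_1\ge s)$ and $I_n=\{s\le\tau:H(s)\ge p_n\}$. This is a left half-line containing $\tau_0$. The next lemma does not involve the covariates.

**Lemma 3.2.** *Almost completely:*

*(i) $\bar G(Y_k)/\bar G_n(Y_k)=1+\mathcal O(\varepsilon_n)$, simultaneously for all $k$ with $Y_k\in I_n$;*

*(ii) in case (b), $\sum_{k:\,Y_k\notin I_n}\delta_k/\bar G_n(Y_k)=\mathcal O(np_n)$.*

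*Proof.* (i) For fixed $s\in I_n$, the variables $1_{\{Y_j\ge s\}}/H(s)$ and $(1-\delta_j)1_{\{Y_j<s\}}/H(Y_j)$ lie in $[0,1/p_n]$. The first has mean $1$. By continuity of $G$, the second has mean
$$\int_{u<s}\frac{\mathbb P(T>u)}{\mathbb P(T\ge u)\,\bar G(u)}\,dG(u)=-\log\bar G(s)\le\log M .$$
Apply Lemma 3.1 to $\pm p_n$ times these variables, with $v=p_n(1+\log M)$. With probability $1-\mathcal O(n^{-\kappa})$,
$$\frac{R(s)}{nH(s)}=1+\mathcal O(\varepsilon_n),\qquad\sum_{j:\,Y_j<s}\frac{1-\delta_j}{nH(Y_j)}=-\log\bar G(s)+\mathcal O(\varepsilon_n),\tag{3.5}$$
with constants independent of $s$.

The same holds at $s=Y_k$ when $Y_k\in I_n$. To see this, condition on $Y_k$ and apply the lemma to the other $n-1$ observations; the $k$-th term is at most $1/(np_n)=o(\varepsilon_n)$. By a union bound, (3.5) holds a.co. at all $Y_k\in I_n$.

At these points $R\ge np_n/2$, so $-\log(1-1/R)=(1+\mathcal O(\varepsilon_n))/(nH)$. Summing over the censored $Y_j<Y_k$ gives $-\log\bar G_n(Y_k)=-\log\bar G(Y_k)+\mathcal O(\varepsilon_n)$.

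(ii) Order the sample and put $g_j=\bar G_n(Y_{(j)})$. Checking the two values of $\delta_{(j)}$ shows that
$$\frac{\delta_{(j)}}{g_j}=\frac{n-j+1}{g_j}-\frac{n-j}{g_{j+1}}\quad(j<n),\qquad\text{so}\qquad\sum_{j\ge i}\frac{\delta_{(j)}}{g_j}\le\frac{n-i+1}{g_i}.$$
Let $i$ be the number of observations in $I_n$. In case (b), $\mathbb P(Y_1\notin I_n)=\mathbb P(H(Y_1)<p_n)\le p_n$. Lemma 3.1 then gives $n-i\le2np_n<n$ a.co., and (i) gives $1/g_i\le2M$. ∎

In case (a), only observations in $I_n$ contribute to the estimators, and all terms are non-negative. Lemma 3.2(i) gives $|\widehat\Psi-\widetilde\Psi|\le\mathcal O(\varepsilon_n)\widetilde\Psi=\mathcal O(\varepsilon_n)$ on $S$.

In case (b), the observations in $I_n$ are treated in the same way. The others exceed $\tau_0$, so for them (C3) and Markov's inequality give
$$\Omega\Big(\frac{t-Y_k}{b_n}\Big)\le\Omega\Big(-\frac{\tau_0-\max S}{b_n}\Big)=\mathcal O(b_n^{\alpha_2}).$$
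They contribute $\mathcal O(b_n^{\alpha_2})$ to $\widetilde\Psi$. They also contribute $\mathcal O(b_n^{\alpha_2})$ to $\widehat\Psi$, by Lemma 3.2(ii) and the lower bound on $\sum_k\Gamma_k$. Together with (3.4), this proves Theorem 3.1. ∎

### 3.2. Rates for the derivatives

The same argument gives HMRK's Theorem 3.2, which is not needed elsewhere in this paper. Superscripts denote derivatives in $t$, and $l\ge1$. The following condition corresponds to their (H4) and (H5)(ii), read as in Remark 2.1.

**(C6)** For $\|x'-x\|\le\eta$, the function $\Psi(\theta,\cdot,x')$ is $C^l$ within distance $\eta$ of $S$, and (C2) holds for $\Psi^{(l)}$. The function $\Omega$ has bounded derivatives up to order $l+1$.

**Theorem 3.2.** *Assume (C4), (C5)(a), (C6) and $nb_n^{2l-1}\phi_n/\log n\to\infty$. Then*
$$\sup_{t\in S}\big|\widehat\Psi^{(l)}(\theta,t,x)-\Psi^{(l)}(\theta,t,x)\big|=\mathcal O\big(a_n^{\alpha_1}+b_n^{\alpha_2}\big)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{nb_n^{2l-1}\phi_n}}\right).$$

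**Proof.** In the region described in (C6), both $\Psi$ and $\Psi^{(l)}$ are uniformly bounded. By Taylor's formula, so is the conditional density $\Psi^{(1)}$. The variable $Z_1^{(l)}(t)$ is $\mathcal O(b_n^{-l})$ and vanishes unless $|T_1-t|=\mathcal O(b_n)$. These facts, together with differentiation of (3.1), give
$$\mathbb E\big[\Gamma_1|Z_1^{(l)}(t)|\big]=\mathcal O(mb_n^{1-l}),\qquad\mathbb E\big[\Gamma_1(Z_1^{(l)}(t)-\Psi^{(l)}(t))\big]=\mathcal O\big(m(a_n^{\alpha_1}+b_n^{\alpha_2})\big).$$

Let $\rho_n'=K(a_n^{\alpha_1}+b_n^{\alpha_2}+b_n^{1/2-l}\varepsilon_n)\to0$. Apply Lemma 3.1, with $v=mb_n$ and $\varepsilon=\varepsilon_n/\sqrt{b_n}\to0$, to
$$cb_n^l\Gamma_k\big\{\pm(Z_k^{(l)}(t)-\Psi^{(l)}(t))-2\rho_n'\big\}\qquad\text{and}\qquad cb_n^l\Gamma_k|Z_k^{(l)}(t)|,$$
choosing first $c>0$ small and then $K$ large. Outside an event of probability at most $3n^{-\kappa}$, inequality (3.3) holds with $Z_k^{(l)},\Psi^{(l)},\rho'_n$ in place of $Z_k,\Psi,\rho_n$, and
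$$\sum_k\Gamma_k|Z_k^{(l)}(t)|\Big/\sum_k\Gamma_k=\mathcal O(b_n^{1-l}).$$

Use these bounds on a $(b_n^{l+1}/n)$-net of $S$. As $b_n\ge1/n$, it has $\mathcal O(n^{l+2})$ points, so $\kappa=l+4$ suffices. Moving to a nearest net point changes each $Z_k^{(l)}$ by $\mathcal O(1/n)$ and $\Psi^{(l)}$ by $\mathcal O(b_n^{\alpha_2})$. Finally, by Lemma 3.2(i), replacing $\bar G$ with $\bar G_n$ costs $\mathcal O(\varepsilon_nb_n^{1-l})=\mathcal O(\rho_n')$. ∎

### 3.3. Conditional quantile estimation

For $\gamma\in(0,1)$, let $\vartheta=\inf\{t:\Psi(\theta,t,x)\ge\gamma\}$, and define $\hat\vartheta$ in the same way from $\widehat\Psi$.

**(C7)** There are $c_1,h_0>0$ such that $[\vartheta-h_0,\vartheta+h_0]\subset S$ and $\pm\big(\Psi(\theta,\vartheta\pm h,x)-\gamma\big)\ge c_1h^l$ for $0<h\le h_0$.

When $\vartheta$ is interior to $S$, this follows from Taylor's formula and HMRK's (H8), under which the first non-zero derivative of $\Psi$ at $\vartheta$ has order $l$.

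**Corollary 3.1.** *Under (C1)–(C5) and (C7),*
$$\hat\vartheta-\vartheta=\mathcal O\big((a_n^{\alpha_1}+b_n^{\alpha_2})^{1/l}\big)+\mathcal O_{a.co.}\Big(\Big(\frac{\log n}{n\phi_n}\Big)^{1/(2l)}\Big).$$

**Proof.** Let $u_n\to0$ be the bound of Theorem 3.1, including its constant, and put $h=(2u_n/c_1)^{1/l}$. Almost completely, $\widehat\Psi(\vartheta-h)<\gamma<\widehat\Psi(\vartheta+h)$. Since $\widehat\Psi$ is non-decreasing, $|\hat\vartheta-\vartheta|\le h$. ∎

## 4. Uniform almost complete convergence

### 4.1. Conditional distribution estimation

Let $\Theta$ and $S_{\mathcal H}$ be compact subsets of $\mathcal H$, with $0\notin\Theta$. Write $z=(\theta,x)\in\mathcal Z=\Theta\times S_{\mathcal H}$, and accordingly $\Gamma_k(z)$ and $\Psi(z,t)$.

**(U1)** There is a sequence $\phi_n\to0$ satisfying (C1) such that (C2) and (C4) hold at every $z\in\mathcal Z$, with this sequence and the same constants.

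**(U2)** One of the following holds.

- (i) $\Theta$ is a single point and $\Gamma$ has bounded variation.
- (ii) $\Gamma$ is Lipschitz and $na_n\ge1$. For some $d,q>0$, the set $\Theta$ can be covered by $\mathcal O(r^{-d})$ norm balls of radius $r$ as $r\to0$, and $\mathbb E\|X\|^q<\infty$.

**Theorem 4.1.** *Under (C3), (C5), (U1) and (U2),*
$$\sup_{z\in\mathcal Z}\,\sup_{t\in S}\big|\widehat\Psi(z,t)-\Psi(z,t)\big|=\mathcal O\big(a_n^{\alpha_1}+b_n^{\alpha_2}\big)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_n}}\right).$$
*The same bound holds for $\widetilde\Psi$.*

**Remark 4.1.** With the first two points of Remark 2.1 understood uniformly, case (i) contains HMRK's Theorem 4.1. That theorem fixes $\theta$ and takes $\Gamma$ Lipschitz. Its rate has $\phi_n=\phi(a_n)$, a common order of the small ball probabilities, and $\log d_n$ in place of $\log n$. Here $d_n$ is the product of the covering numbers of $S_{\mathcal H}$ and of their index set at a radius $\mathcal O(\log n/n)$.

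Their (A4)(ii) requires $\sum_nn^{c}d_n^{-c'}<\infty$ for certain $c,c'>0$. Hence $\log n=\mathcal O(\log d_n)$, and our bound implies theirs. Their (A4)(i) requires $\log d_n<n\phi_n/\log n$, which then gives (C1).

Their lemmas and their Corollary 4.1 also take a supremum over $\theta$. Their hypotheses supply all of (U2)(ii) except the moment. Indeed, their (H1) and (A1) give $\phi_n=\mathcal O(a_n)$, so $na_n\to\infty$. Their (A4)(i) and (iii) give $\log d_n=\mathcal O(\log n)$, so the covering numbers are polynomial. Example 5.4 shows that the moment condition cannot be omitted.

**Proof of Theorem 4.1.** We first divide $\mathcal Z$ into cells on which the weights hardly vary. This is an elementary bracketing construction.

**Lemma 4.1.** *For some constant $B$, the set $\mathcal Z$ is a union of at most $n^B$ cells with the following property. For each cell there is a function $D:\mathcal H\to[0,1]$ such that $\mathbb ED(X)\le1/n$ and $|\Gamma_k(z)-\Gamma_k(z')|\le D(X_k)$ for all $z,z'$ in the cell.*

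*Proof.* Put $u=\langle\theta,x\rangle$, so that $\Gamma_k(z)=\Gamma((u-\langle\theta,X_k\rangle)/a_n)$.

(i) Let $g(v)$ be the total variation of $\Gamma$ on $(-\infty,v]$, and put $g_u(X)=g((u-\langle\theta,X\rangle)/a_n)$. The map $u\mapsto\mathbb Eg_u(X)$ is bounded and non-decreasing. Its preimages of the intervals $[j/n,(j+1)/n)$ therefore divide $\mathbb R$ into $\mathcal O(n)$ intervals $J$. Take $D=\min(1,\sup_{u\in J}g_u-\inf_{u\in J}g_u)$. Monotone convergence gives $\mathbb ED(X)\le1/n$.

(ii) Divide $\Theta$ and the bounded range of $u$ into polynomially many sets of diameter at most $n^{-3-2/q}$. On each resulting cell, $\Gamma_k$ varies by at most $cn^{-2}$ if $\|X_k\|\le n^{2/q}$. Take $D(X)=\min(1,cn^{-2}+1_{\{\|X\|>n^{2/q}\}})$. Markov's inequality gives $\mathbb ED(X)=\mathcal O(n^{-2})$. ∎

Choose a point $z'$ in each cell, take $\kappa=B+3$, and define $\beta_n$ with $\min_\Theta\|\theta\|$ in place of $\|\theta\|$. By a union bound, (3.4) holds a.co. at all the chosen points. By Lemma 3.1 with $v=p_n$, we also have a.co., for all cells,
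$$\sum_kD(X_k)\le1+np_n\varepsilon_n\le2np_n\varepsilon_n.$$
In particular, $\sum_k\Gamma_k(z)\ge np_n/4$ for every $z\in\mathcal Z$.

Now let $Q$ be a probability measure, $Z$ a function with values in $[0,M]$, and $w,w'$ non-negative weights with positive finite integrals. Write $A_w=\int wZ\,dQ/\int w\,dQ$. Since $\int w'(Z-A_w)\,dQ=\int(w'-w)(Z-A_w)\,dQ$,
$$|A_{w'}-A_w|\le M\,\frac{\int|w-w'|\,dQ}{\int w'\,dQ}.\tag{4.1}$$
Apply (4.1) to the weights at $z$ and at the chosen point $z'$ of its cell. Taking for $Q$ the empirical law gives the first bound below. Taking the true law and using (3.2) gives the second:
$$|\widetilde\Psi(z,t)-\widetilde\Psi(z',t)|\le4M\varepsilon_n,\qquad|\Psi(z,t)-\Psi(z',t)|\le2\beta_n+\frac M{np_n}.$$
With (3.4) at $z'$, this proves the theorem for $\widetilde\Psi$. Step 4 depends on $z$ only through the lower bound on $\sum_k\Gamma_k(z)$, so it applies to all $z$ at once. ∎

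### 4.2. Conditional quantile estimation

**Corollary 4.1.** *Assume the hypotheses of Theorem 4.1, and let (C7) hold at every $z\in\mathcal Z$ with the same $l$, $c_1$ and $h_0$. Then the bound of Corollary 3.1 holds uniformly over $\mathcal Z$.*

**Proof.** In the proof of Corollary 3.1, take $u_n$ from Theorem 4.1. ∎

## 5. Examples

Examples 5.1–5.3 satisfy the printed hypotheses of HMRK's Theorem 3.1. Each violates just one point of Remark 2.1. Unless stated otherwise:

- $\mathcal H=\mathbb R$, $\theta=1$, $x=0$ and $S=[1/2,3/4]$;
- $X$, $T$, $C$ are independent and uniform on $[-1,0]$, $[0,1]$, $[2,3]$ respectively;
- $\Gamma=1_{[0,1]}$, and $\Omega$ has a smooth symmetric density which is positive exactly on $(-1,1)$;
- $a_n=n^{-3/4}$ and $b_n=1/\log n$.

**Example 5.1 (the mean of the kernel).** Take $\Gamma(u)=u1_{[0,1]}(u)$, $a_n=\exp(-n^{3/4})$ and $X=-e^{-1/U}$, with $U$ uniform on $(0,1)$. Then $\phi_n=n^{-3/4}$, and the weights are proportional to $e^{-1/U_k}1_{\{U_k\le n^{-3/4}\}}$.

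With probability tending to one, the two largest $U_k$ below $n^{-3/4}$ differ by at least $n^{-5/4}$. Their reciprocals then differ by at least $n^{1/4}$, so one observation carries all but a fraction $n\exp(-n^{1/4})$ of the weight. Thus the distance from $\widehat\Psi(1/2)$ to $\{0,1\}$ tends to zero in probability, whereas $\Psi(1/2)=1/2$.

**Example 5.2 (the edge of $S$).** Let $T=1/2$ with probability $1/2$, and let $T$ be uniform on $[0,1]$ otherwise. Then $\Psi$ is Lipschitz on $S$ and $\Psi(1/2)=3/4$. However, $\Omega(0)=1/2$, so $\widehat\Psi(1/2)\to1/2$ in probability.

**Example 5.3 (the right tail).** Let $C$ be uniform on $[0,1]$, let $\Omega$ be the Cauchy distribution function, and take $\alpha_2=1/2$. The $\delta_{(j)}$ are independent fair coins, independent of all $X_k$ and $Y_k$. Reversing all the coins changes $g=\bar G_n(Y_{(n-1)})$ into $2/(ng)$. Hence $g\le\sqrt{2/n}$ with probability at least $1/2$.

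Independently, the observation of rank $n-1$ is uncensored and has kernel weight $1$ with probability $a_n/2$. Independently again, the other kernel weights sum to at most $2n^{1/4}$ with probability at least $1/2$. So, with probability at least $a_n/8$,
$$\widehat\Psi(1/2)\ge\frac{\sqrt{n/2}\;\Omega(-\log n)}{1+2n^{1/4}}\longrightarrow\infty .$$
Since $\sum_na_n=\infty$, almost complete convergence fails.

**Example 5.4 (uniformity in the index).** Let $e_0,e_1,\dots$ be orthonormal. Put $\theta_j=e_0+2^{-j}e_j$, $\Theta=\{e_0,\theta_1,\theta_2,\dots\}$ and $S_{\mathcal H}=\{se_0:|s|\le1/2\}$. Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$. Let $J$ be an independent finite integer with $\mathbb P(J\ge j)=1/\log\log j$ for $j\ge16$, and set
$$X=U_0e_0+\sum_{j=1}^J2^j(U_j-U_0)e_j .$$
Every $\langle\theta,X\rangle$, $\theta\in\Theta$, is uniform on $[-1,1]$, even given $J$. Take $\Gamma(u)=u(1-u)1_{[0,1]}(u)$ and $a_n=2(\log n)^2/n$. Then HMRK's (A1)–(A4) hold, as do all hypotheses of our Theorem 4.1 except the moment condition.

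With probability tending to one, we can select $\lceil\sqrt n\rceil$ observations with $J_k\ge e^n$ and $T_k\le1/4$. For each $j\le e^n$ independently, all of them have weight at least $2/9$ at $(\theta_j,0)$ with probability $(a_n/6)^{\lceil\sqrt n\rceil}=e^{-o(n)}$. So such a $j$ exists with probability tending to one. At the first such $j$, the remaining observations have expected total weight at most $na_n=o(\sqrt n)$. Therefore $\widehat\Psi(\theta_j,1/2,0)\to1$ in probability, whereas the target is $1/2$.

## 6. Conclusion

The point-wise rate follows from the sign inequality (3.3) and monotonicity. The uniform rate then follows from the bound (4.1) for weighted means. One elementary exponential inequality supplies every probability estimate, including that for the Kaplan–Meier weights, and the quantile rates need no estimation of derivatives.

Read literally, HMRK's Theorem 3.1 is false. What is proved here is its full conclusion under the conditions that its original proof uses. For Theorems 3.1 and 4.1, several original hypotheses are unnecessary: differentiability of $\Psi$, smoothness and strict monotonicity of $\Omega$, and a lower bound on $b_n$. For a fixed index, the entropy conditions are unnecessary as well. Dependent observations and estimation of the index are not treated.
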